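# A short proof of consistency for nearest neighbor entropy estimators

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof that the $k$th nearest neighbor estimator of entropy, with $k$ fixed, converges in mean whenever the entropy and the logarithmic moment $E\ln^+|\xi|$ of the observed vector $\xi$ are finite. The result contains the theorems of Goria, Leonenko, Mergel and Novi Inverardi on asymptotic unbiasedness and consistency, and the density need not be bounded. The proof consists of a union bound, the pigeonhole principle, a Poisson limit and dominated convergence. Two supplements give almost sure convergence under the same conditions and $L^p$ convergence under the corresponding $p$th moment conditions.

*Keywords:* Entropy; Multivariate density; Nearest neighbors; Asymptotic unbiasedness; Consistency

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent copies of a random vector $\xi\in R^m$ with density $f$. We are concerned with estimating the entropy

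$$H=-\int_{R^m}f(x)\ln f(x)\,\mathrm dx \tag{1}$$

from the distances between $X_1,\ldots,X_N$.

An estimator based on first nearest neighbors was introduced by Kozachenko and Leonenko [1]. It was extended to $k$th neighbors by Singh *et al.* [2] and by Goria *et al.* [3]. The main theorems of ref. [3] assert asymptotic unbiasedness and weak consistency for bounded densities under logarithmic moment conditions.

The difficulty is to pass to the limit under the expectation, because the logarithm is unbounded at both zero and infinity. Gaps in the early proofs were pointed out by Pál *et al.* [4]. Proofs under conditions on local maximal functions of $f$ were given by Bulinski and Dimitrov [5, 6]. Bounded densities with a finite moment of some positive order were treated by Penrose and Yukich [7] for $k=1$ and by Cadirci *et al.* [8] for every fixed $k$.

The closest work to ours is that of Devroye and Györfi [9]. For $k=1$ and finite entropy, they proved that the estimator converges in mean if and only if $E\ln^+|\xi|<\infty$.

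We give a short proof of convergence in mean under their conditions, for every fixed $k$. The error of the estimator is written as an integral of the error of an empirical distribution function. It then suffices to count observations in balls of one deterministic radius at a time. Both theorems of ref. [3] follow together.

## 2. Estimation of entropy by nearest neighbors

Let $|x|$ be the Euclidean norm, $B(x,r)$ the closed ball with center $x$ and radius $r$, and $c=\pi^{m/2}/\Gamma(1+m/2)$ the volume of the unit ball. We write $u^+=\max(u,0)$ and $\ln^+u=(\ln u)^+$.

Fix $k\ge1$. For $N>k$, let $\rho_{i,k}$ be the $k$th smallest of the distances $|X_i-X_j|$, $j\le N$, $j\ne i$. The estimator of ref. [3] is

$$H_{k,N}=\frac1N\sum_{i=1}^NZ_i-\psi(k),\qquad Z_i=\ln\{(N-1)c\rho_{i,k}^m\}, \tag{2}$$

where $\psi=\Gamma'/\Gamma$. The dependence of $Z_i$ on $N$ is suppressed.

**THEOREM 1** *Let $k\ge1$ be fixed and suppose that*

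$$E|\ln f(\xi)|<\infty,\qquad E\ln^+|\xi|<\infty. \tag{3}$$

*Then $E|H_{k,N}-H|\to0$ as $N\to\infty$.*

**COROLLARY** *Let $k\ge1$ be fixed and suppose that, for some $p\ge1$,*

$$\int_{R^m}|\ln f(x)|^pf(x)\,\mathrm dx<\infty,\qquad \int_{R^m}\int_{R^m}\big|\ln|x-y|\big|^pf(x)f(y)\,\mathrm dx\,\mathrm dy<\infty. \tag{4}$$

*Then $EH_{k,N}\to H$, and $H_{k,N}\to H$ in probability.*

Theorem 1 of ref. [3] is the first conclusion for bounded $f$ and $p=1+\varepsilon$. Theorem 2 of ref. [3] is the second conclusion for bounded $f$ and $p=2+\varepsilon$.

The method also gives two further results, neither of which is needed for those above.

**THEOREM 2** *Let $k\ge1$ be fixed and let $p\ge1$. If $E|\ln f(\xi)|^p<\infty$ and $E(\ln^+|\xi|)^p<\infty$, in particular if condition (4) holds, then $E|H_{k,N}-H|^p\to0$.*

**THEOREM 3** *Let $k\ge1$ be fixed. Under condition (3), $H_{k,N}\to H$ almost surely.*

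All proofs are in section 4. The proof of Theorem 1 compares with earlier ones as follows.

- Goria *et al.* [3] bound conditional moments over three ranges and then compute the limiting covariance of the unbounded summands. Their passage from conditional to unconditional means applies Fatou's lemma to an upper limit without exhibiting a majorant. Here second moments are computed only for indicators, and the majorant is explicit.
- The derivation in ref. [8] rests on a general law of large numbers for point process functionals [7] and on a moment bound obtained by subadditivity over dyadic annuli [10]. It requires a power moment, which condition (4) does not provide. We use neither result.
- For $k=1$, Theorem 1 is due to Devroye and Györfi [9]. They average $f$ over balls of random radius, and their proof uses Lebesgue's differentiation theorem, Hardy–Littlewood maximal inequalities, an inequality of Efron–Stein type and a covering by cones. None of these enters our proof of Theorem 1.

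Theorem 3 is proved in ref. [9] for $k=1$ and bounded support. Almost sure convergence was left open in ref. [3], and we know of no earlier proof under condition (3) alone.

Several of our ingredients are classical. Empirical distributions of nearest neighbor distances were studied by Bickel and Breiman [11] and Penrose [12, chapter 4]. Lemma 2 below is a special case of the weak law of Penrose and Yukich [13]; we prove it directly by the multinomial calculation that also appears in ref. [3]. Cutting a cube into small cells is a standard way of bounding nearest neighbor distances [14, chapter 6]. Our contribution is the majorant in Lemma 1 and its use to reduce the whole problem to a fixed radius.

## 3. Entropy-based tests

The limits underlying the tests in ref. [3] do not require a bounded density. For the normality test, suppose that $E|\ln f(\xi)|<\infty$ and that $\xi$ has a finite nonsingular covariance matrix $\Sigma$, with sample version $\Sigma_N$. Then condition (3) holds, and Theorem 3 gives

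$$(\det\Sigma_N)^{-1/2}\exp\{H_{k,N}\}\longrightarrow(\det\Sigma)^{-1/2}\exp\{H\}\quad\text{almost surely}.$$

Condition (3) also holds for every beta and gamma density, including the unbounded ones.

For the independence test, suppose that a bivariate density and both its marginals satisfy condition (3). The sum of the two marginal estimates minus the joint estimate then converges to the mutual information, in mean and almost surely.

## 4. Proofs

For real $s$, define the radius $r_N(s)$ and the proportion $G_N(s)$ by

$$(N-1)\,c\,r_N(s)^m=\mathrm e^s,\qquad G_N(s)=\frac1N\sum_{i=1}^N\mathbf 1\{Z_i>s\}.$$

Thus $Z_i>s$ if and only if $B(X_i,r_N(s))$ contains fewer than $k$ of the other observations. The following two lemmas hold for every density $f$.

**LEMMA 1** *Let $C=1+kc(4\sqrt m)^m$. For all $N>k$ and $s>0$,*

$$P(Z_1\le-s)+P(Z_1>s)\le g(s):=P\big(f(\xi)>\mathrm e^{s/2}\big)+(k+1)P\big(|\xi|^m>\mathrm e^{s/2}\big)+C\mathrm e^{-s/2}.$$

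*Proof* For the lower tail, put $r=r_N(-s)$. If $Z_1\le-s$, then $X_1\in B(X_j,r)$ for some $j\in\{2,\ldots,N\}$. Conditioning on $X_j$ and integrating over $X_1$, we get

$$P\big(X_1\in B(X_j,r),\ f(X_1)\le\mathrm e^{s/2}\big)\le\mathrm e^{s/2}cr^m=\frac{\mathrm e^{-s/2}}{N-1}.$$

Summation over $j$ gives

$$P(Z_1\le-s)\le P\big(f(\xi)>\mathrm e^{s/2}\big)+\mathrm e^{-s/2}.$$

For the upper tail, put $r=r_N(s)$. Let $Q=[-L,L]^m$, where $L^m=\mathrm e^{s/2}$, and let $D=2\sqrt m\,L$ be its diameter. If $r\ge D$, then $Z_1>s$ forces one of $X_1,\ldots,X_{k+1}$ to lie outside $Q$. Hence $P(Z_1>s)\le(k+1)P(\xi\notin Q)$.

If $r<D$, cut $Q$ into $\lceil D/r\rceil^m\le(2D/r)^m$ cubes of diameter at most $r$. Each cube contains at most $k$ observations with $Z_i>s$, since among $k+1$ points in one cube every point has $k$ neighbors within distance $r$. By symmetry,

$$P(Z_1>s,\ X_1\in Q)=\frac1N\,E\,\#\{i:Z_i>s,\ X_i\in Q\}\le\frac kN\Big(\frac{2D}r\Big)^m\le(C-1)\mathrm e^{-s/2}.$$

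In both cases, $P(Z_1>s)\le(k+1)P(|\xi|>L)+(C-1)\mathrm e^{-s/2}$. Adding the two tail bounds proves the lemma. ■

Let $\eta$ be independent of $\xi$, with gamma density $u^{k-1}\mathrm e^{-u}/\Gamma(k)$, $u>0$. Then $E\ln\eta=\psi(k)$ and

$$\varphi(\lambda):=P(\eta>\lambda)=\sum_{a=0}^{k-1}\mathrm e^{-\lambda}\frac{\lambda^a}{a!},\qquad\lambda\ge0.$$

Put $Z=\ln\eta-\ln f(\xi)$ and $G(s)=P(Z>s)=E\varphi(\mathrm e^sf(\xi))$.

**LEMMA 2** *For every real $s$, $E(G_N(s)-G(s))^2\to0$ as $N\to\infty$.*

*Proof* Put $r=r_N(s)$, so that $r\to0$, and let $f_r(x)$ be the average of $f$ over $B(x,r)$. By continuity of translation in $L^1(R^m)$,

$$\|f_r-f\|_1\le\sup_{|h|\le r}\|f(\cdot+h)-f\|_1\longrightarrow0.$$

So $f_r\to f$ in Lebesgue measure and, since $\xi$ has a density, $f_r(\xi)\to f(\xi)$ in probability. The masses $w_i=\int_{B(X_i,r)}f(x)\,\mathrm dx$, $i=1,2$, therefore satisfy

$$(N-1)w_i=\mathrm e^sf_r(X_i)\longrightarrow\lambda_i:=\mathrm e^sf(X_i)\quad\text{in probability}. \tag{5}$$

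Counting the other observations in $B(X_1,r)$, we have

$$P(Z_1>s\mid X_1)=\sum_{a=0}^{k-1}\binom{N-1}{a}w_1^a(1-w_1)^{N-1-a}.$$

On the event $|X_1-X_2|>2r$, whose probability tends to 1, the two balls are disjoint. On this event, for $N\ge2k$,

$$P(Z_1>s,Z_2>s\mid X_1,X_2)=\sum_{a,b=0}^{k-1}\frac{(N-2)!}{a!\,b!\,(N-2-a-b)!}\,w_1^aw_2^b(1-w_1-w_2)^{N-2-a-b}.$$

Taking limits term by term with equation (5), we see that these two conditional probabilities converge in probability to $\varphi(\lambda_1)$ and $\varphi(\lambda_1)\varphi(\lambda_2)$. They are bounded by 1, and $\lambda_1,\lambda_2$ are independent. Hence $EG_N(s)=P(Z_1>s)\to G(s)$ and

$$E\big[G_N(s)^2\big]=\frac1NP(Z_1>s)+\frac{N-1}NP(Z_1>s,Z_2>s)\longrightarrow G(s)^2.$$

The lemma follows on expanding the square. ■

### 4.1 *Proof of Theorem 1 and the Corollary*

By condition (3), $Z$ is integrable with $EZ=\psi(k)+H$, and

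$$\int_0^\infty g(s)\,\mathrm ds=2E\ln^+f(\xi)+2m(k+1)E\ln^+|\xi|+2C<\infty.$$

Applying the identity $z=\int_{-\infty}^\infty(\mathbf 1\{z>s\}-\mathbf 1\{s<0\})\,\mathrm ds$ to each $Z_i$ and to $Z$, we obtain $H_{k,N}-H=\int_{-\infty}^\infty(G_N(s)-G(s))\,\mathrm ds$. Therefore

$$E|H_{k,N}-H|\le\int_{-\infty}^\infty E|G_N(s)-G(s)|\,\mathrm ds.$$

The integrand tends to zero by Lemma 2. Use $|G_N-G|\le G_N+G$ for $s>0$, and $|G_N-G|\le(1-G_N)+(1-G)$ for $s<0$. Lemma 1 then bounds the integrand by

$$g(|s|)+P(|Z|\ge|s|),$$

which is integrable and does not depend on $N$. Dominated convergence proves Theorem 1.

Now assume condition (4). By Fubini's theorem, $E\big|\ln|\xi-y|\big|^p<\infty$ for some $y$. Since $\ln^+|\xi|\le\ln2+\ln^+|y|+\ln^+|\xi-y|$, we get $E(\ln^+|\xi|)^p<\infty$. Thus condition (3) holds, and convergence in mean gives both conclusions of the Corollary. ■

### 4.2 *Proof of Theorem 2*

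The hypotheses give $\int_0^\infty s^{p-1}g(s)\,\mathrm ds<\infty$. For $A>0$, the function $z\mapsto(|z|^p-A^p)^+$ is convex, so equation (2) and Lemma 1 yield

$$E\big(|H_{k,N}+\psi(k)|^p-A^p\big)^+\le E\big(|Z_1|^p-A^p\big)^+\le\int_A^\infty ps^{p-1}g(s)\,\mathrm ds.$$

The right side does not depend on $N$ and tends to zero as $A\to\infty$. Hence the variables $|H_{k,N}-H|^p$ are uniformly integrable. They tend to zero in probability by Theorem 1, and therefore in mean. ■

### 4.3 *Proof of Theorem 3*

We use McDiarmid's inequality [15]: if a function $S$ of $N$ independent random elements changes by at most $d$ when any one of them is changed, then

$$P(|S-ES|\ge\delta)\le2\exp\{-2\delta^2/(Nd^2)\},\qquad\delta>0.$$

Put $T=N^{1/4}$ and consider the truncated average

$$S_N=\frac1N\sum_{i=1}^N\max\{-T,\min(Z_i,T)\}=\int_{-T}^TG_N(s)\,\mathrm ds-T.$$

Fix $s$, put $r=r_N(s)$, and move one observation $X_j$ from $y$ to $y'$. For $i\ne j$, the indicator of $Z_i>s$ can change only if $X_i\in B(y,r)\cup B(y',r)$ and fewer than $k$ observations other than $X_i,X_j$ lie in $B(X_i,r)$. Each of $B(y,r)$ and $B(y',r)$ is covered by $\lceil2\sqrt m\rceil^m$ cubes of diameter at most $r$, and each cube contains at most $k$ such points $X_i$.

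Hence $NG_N(s)$ changes by at most $K=1+2k\lceil2\sqrt m\rceil^m$, and $S_N$ by at most $2TK/N$. Consequently,

$$P(|S_N-ES_N|\ge\delta)\le2\exp\{-\delta^2\sqrt N/(2K^2)\},$$

which is summable in $N$. Also, $|ES_N-EZ_1|\le\int_T^\infty g(s)\,\mathrm ds\to0$. Theorem 1 and the Borel–Cantelli lemma now give

$$S_N\longrightarrow H+\psi(k)\quad\text{almost surely}. \tag{6}$$

To remove the truncation, put $Y_i=2\ln^+f(X_i)+m\ln(1+|X_i|)$. These variables are independent, identically distributed and integrable. We claim that, almost surely, for all large $N$,

$$|Z_i|\le Y_i+4\ln N,\qquad i=1,\ldots,N. \tag{7}$$

With $M=\max_{j\le k+1}|X_j|$, we have $\rho_{i,k}\le|X_i|+M\le(1+|X_i|)(1+M)$. Thus $Z_i\le Y_i+\ln\{Nc(1+M)^m\}$, which gives the required upper bound on $Z_i$.

For the lower bound, let $F=\max(1,f)$, fix $y$, and write $v=c|x-y|^m$. The inequality $vF(x)^2\le\delta$ implies both $v\le\delta$ and $f(x)\le(\delta/v)^{1/2}$. Conditioning on $X_j=y$ and integrating radially, we get, for $i\ne j$,

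$$P\big(c|X_i-X_j|^mF(X_i)^2\le\delta\big)\le\int_0^\delta(\delta/v)^{1/2}\,\mathrm dv=2\delta.$$

Take $\delta=N^{-4}$. The union of these events over distinct $i,j\le N$ has probability at most $2N^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $N$, we have $c\rho_{i,k}^m>N^{-4}F(X_i)^{-2}$ for every $i\le N$. This proves inequality (7).

Since $T-4\ln N\to\infty$, inequality (7) and the strong law of large numbers give, almost surely for every positive integer $A$,

$$\limsup_{N\to\infty}|H_{k,N}+\psi(k)-S_N|\le\lim_{N\to\infty}\frac1N\sum_{i=1}^N(Y_i-A)^+=E(Y_1-A)^+.$$

Letting $A\to\infty$ and using equation (6) proves Theorem 3. ■

## References

[1] Kozachenko, L.F. and Leonenko, N.N., 1987, Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, **23**, 95–101.

[2] Singh, H., Misra, N., Hnizdo, V., Fedorowicz, A. and Demchuk, E., 2003, Nearest neighbor estimates of entropy. *American Journal of Mathematical and Management Sciences*, **23**, 301–321.

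[3] Goria, M.N., Leonenko, N.N., Mergel, V.V. and Novi Inverardi, P.L., 2005, A new class of random vector entropy estimators and its applications in testing statistical hypotheses. *Journal of Nonparametric Statistics*, **17**, 277–297.

[4] Pál, D., Póczos, B. and Szepesvári, C., 2010, Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. arXiv:1003.1954.

[5] Bulinski, A. and Dimitrov, D., 2019, Statistical estimation of the Shannon entropy. *Acta Mathematica Sinica, English Series*, **35**, 17–46.

[6] Bulinski, A. and Dimitrov, D., 2019, Statistical estimation of the Kullback–Leibler divergence. arXiv:1907.00196.

[7] Penrose, M.D. and Yukich, J.E., 2013, Limit theory for point processes in manifolds. *Annals of Applied Probability*, **23**, 2161–2211.

[8] Cadirci, M.S., Evans, D., Leonenko, N. and Makogin, V., 2020, Entropy-based test for generalized Gaussian distributions. arXiv:2010.06284.

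[9] Devroye, L. and Györfi, L., 2021, On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952.

[10] Penrose, M.D. and Yukich, J.E., 2011, Laws of large numbers and nearest neighbor distances. In: *Advances in Directional and Linear Statistics* (Springer), pp. 189–199.

[11] Bickel, P.J. and Breiman, L., 1983, Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Annals of Probability*, **11**, 185–214.

[12] Penrose, M.D., 2003, *Random Geometric Graphs* (Oxford: Oxford University Press).

[13] Penrose, M.D. and Yukich, J.E., 2003, Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, **13**, 277–303.

[14] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H., 2002, *A Distribution-Free Theory of Nonparametric Regression* (New York: Springer).

[15] McDiarmid, C., 1989, On the method of bounded differences. In: *Surveys in Combinatorics, 1989* (Cambridge: Cambridge University Press), pp. 148–188.
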